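# The Price of Simultaneous Inference in Off-Policy Evaluation Is Set by the Entropy of the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed discount factor and a smooth value function, simultaneous confidence regions (SCRs) in off-policy evaluation exceed pointwise confidence intervals (CIs) by a logarithmic factor. We ask what determines this factor when the horizon is long. Suppose the dynamics are deterministic and known, the reward is learned on $K$ cells, and the effective horizon $H$ diverges with $H=K^{o(1)}$. We prove that the optimal SCR has an average half-width of

$$(2+o(1))\sqrt{hH}\,\cosh u\quad\text{standard errors},\qquad e^{2u}-1-2u=\frac{2\log K}{hH},$$

where $h>0$ is the Kolmogorov–Sinai entropy of the system under the target policy. The formula moves from the classical $\sqrt{2\log K}$ to $2\sqrt{hH}$ as the horizon grows. An explicit SCR with finite-sample coverage attains it, and the lower bound holds for all procedures. The price of simultaneity can be polynomial in the sample size, and the usual studentized SCR can be too wide by an arbitrarily large constant factor. We also obtain the optimal rate for Hölder rewards.

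## 1 Introduction

Off-policy evaluation (OPE) uses logged data to estimate the value of a policy that has not been deployed. When the policy may be started anywhere, the uncertainty statement should cover all initial states at once. Luo, Fan & Wu (2025) constructed such SCRs and showed that their critical value has order $\sqrt{\log N}$ for sample size $N$. This order is determined by the regularity of the basis, and the dynamics do not appear in it.

The dynamics should matter, because the value at a state accumulates reward errors along the trajectory from that state. If nearby trajectories separate, the initial state can select among exponentially many combinations of errors. This occurs in ordinary control problems. For example, keeping an unstable linear plant bounded with quantized actions can produce a chaotic closed loop (Delchamps 1990). This suggests the following question:

*Which property of the dynamics determines the price of covering all initial states, and how large is that price?*

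We show that for deterministic dynamics the property is entropy, and we compute the price with its leading constant.

### 1.1 Related work

Three lines of work are relevant.

(i) *Inference for value functions.* Duan et al. (2020) and Shi et al. (2021) treat a fixed initial state or distribution. Chen & Qi (2022) obtain the minimax sup-norm rate $(\log N/N)^{p/(2p+d)}$ for $p$-smooth Q-functions. Luo et al. (2025) obtain the logarithmic critical value from the tube formula of Sun & Loader (1994), in line with classical confidence bands (Bickel & Rosenblatt 1973).

(ii) *Gaussian sums along paths.* Arias-Castro et al. (2008) show that $\sqrt{2\log 2}$ is the threshold for detecting a mean shift along an unknown path in a binary tree. Maxima on trees with varying variances are described by the generalized random energy model (Derrida 1985, Bovier & Kurkova 2004).

(iii) *Chaos and learning.* Wang et al. (2023) relate the roughness of value functions to Lyapunov exponents. McGoff & Nobel (2020) prove that a family of dynamical models has zero Gaussian mean width exactly when it has zero entropy. Their noise is indexed by time, and they note that no quantitative relation holds in that setting.

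The uniform results in (i) fix the discount factor and assume a smooth Q-function, which excludes the effect studied here. From (ii) we borrow the flattening of weights that solves the tree problem, the reduction of a second moment to path intersections, and multiscale truncation (see Kistler 2014). Our constant is the one those models give for $K$ independent trees with branching rate $h$. Trajectories of a dynamical system do not form such trees: they merge, meet at different times, and separate at uneven rates. Our main task is to show that the constant survives, and that it governs all confidence procedures.

### 1.2 Contributions

To our knowledge, this is the first sharp characterization of the width of an SCR in terms of the dynamics.

1. We determine the optimal average length of an SCR for a broad class of piecewise smooth ergodic systems in any dimension (Theorem 3.1). No Markov partition or mixing rate is assumed. The price can be polynomial in $N$ (Corollary 3.2).
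2. We give an SCR that attains the optimum and is valid at every sample size. The studentized SCR can be wider by an arbitrarily large constant factor (Proposition 3.3).
3. We find the optimal rate for Hölder rewards, where $H+\log N$ takes the place of the usual $\log N$ (Theorem 3.4).

Section 2 gives the model, Section 3 the results, and Section 4 examples. Section 5 concludes. The proofs are in the supplementary materials.

## 2 Preliminaries

Let $\mathcal S=[0,1)^d$, with the maximum norm $|\cdot|$, and let $\mathcal A=\{0,\dots,m-1\}$. Taking action $a$ in state $s$ leads to state $f(s,a)$, where $f$ is known. This is the case when a simulator is available, or when noiseless logged transitions identify a parametric model. The target policy $\pi:\mathcal S\to\mathcal A$ is deterministic. With $F(s)=f(s,\pi(s))$, the value function and the effective horizon are

$$V(\pi;s)=\sum_{t\ge0}\gamma^t\,r\big(F^ts,\pi(F^ts)\big),\qquad H=\frac1{\log(1/\gamma)}.\tag{2.1}$$

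The reward function $r$ is unknown. The offline data are $N$ triplets $(S_i,A_i,R_i)$ with $R_i=r(S_i,A_i)+\epsilon_i$. The errors are independent standard normal variables, independent of all logged states and actions. We condition on the logged states and actions throughout.

An SCR is a jointly measurable, data-dependent family of intervals $[V^-(s),V^+(s)]$. It is *honest* over a class $\mathcal R$ if

$$\inf_{r\in\mathcal R}\mathrm P_r\big(V^-(s)\le V(\pi;s)\le V^+(s)\ \ \forall s\in\mathcal S\big)\ge1-\alpha ,\tag{2.2}$$

where $\alpha\in(0,1)$ is fixed. As in the experiments of Luo et al. (2025), we compare SCRs by average length,

$$\mathrm{AL}=\int(V^+-V^-)\,d\nu .$$

Here $\nu$ is the stationary state distribution of the target policy, specified below.

## 3 Optimal simultaneous inference for OPE

### 3.1 Estimation with linear function approximation

Divide $\mathcal S$ into $K=k^d$ equal cubes. The *label* of $(s,a)$ is the pair consisting of the cube containing $s$ and the action $a$. Let $\mathcal R_K$ be the class of rewards that depend only on the label. For a label $x$, let $N_x$ be its number of observations and $\bar R_x$ their mean reward. Write $X_t(s)$ for the label of $(F^ts,\pi(F^ts))$.

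The maximum likelihood estimator over $\mathcal R_K$ is

$$\hat V(\pi;s)=\sum_{t\ge0}\gamma^t\bar R_{X_t(s)}.\tag{3.1}$$

It is unbiased and Gaussian. Let $L(s)$ be its standard error, so the pointwise CI is $\hat V(\pi;s)\pm z_{\alpha/2}L(s)$.

The *studentized SCR* is $\hat V(\pi;s)\pm C_{\alpha,N}L(s)$, where $C_{\alpha,N}$ is the $(1-\alpha)$-quantile of $\sup_s|\hat V-V|/L$. This is the region that the Gaussian bootstrap of Luo et al. (2025) targets when applied to (3.1).

### 3.2 The entropy formula

We use three assumptions, in which $c,C>0$ are constants.

**(A1)** $F$ preserves an ergodic probability measure $\nu$ with a bounded density. There is a closed set $\mathcal D\subset[0,1]^d$, containing the boundary, outside which $\pi$ is locally constant and $F$ is $C^1$ with Jacobian of operator norm at most some $M\ge2$. The Kolmogorov–Sinai entropy $h$ of $(F,\nu)$ is positive and equals the sum of the positive Lyapunov exponents.

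**(A2)** For all $\rho\in(0,1)$ and $t\ge1$,

$$\nu\{s:\operatorname{dist}(s,\mathcal D)\le\rho\}\le C\rho^c,\qquad \nu\{s:|F^ts-s|\le\rho\}\le C\rho^c .$$

**(A3)** The function $v_N(s)=N/(KN_{X_0(s)})$ takes values in $[c,C]$ and converges in $L^1(\nu)$ to a function $v$.

**Remark 3.1.** The entropy $h$ is the supremum, over finite partitions, of the Shannon entropy rate of the sequence of visited cells. The identity in (A1) is the formula of Pesin (1977). Assumption (A2) says that typical trajectories rarely approach a switching surface or nearly repeat a state. Assumption (A3) is a coverage condition. It holds almost surely if the logged pairs are i.i.d. with a density bounded above and below, and $K\log N=o(N)$.

We let $K$ and $\gamma$ depend on $N$, with

$$K\to\infty,\qquad H\to\infty,\qquad \log H=o(\log K).\tag{3.2}$$

Put $\bar v=\int v\,d\nu$ and $\sigma_N^2=\bar vKH/(2N)$. This is the typical pointwise variance: $L^2/\sigma_N^2\to1$ in $L^1(\nu)$ by Lemma B.2. Define $u>0$ and $\Psi$ by

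$$e^{2u}-1-2u=\frac{2\log K}{hH},\qquad \Psi=2\sqrt{hH}\cosh u .\tag{3.3}$$

**Theorem 3.1.** *Assume (A1)–(A3) and (3.2).*

*(i) The SCR of Algorithm 1 is honest over $\mathcal R_K$ for every $N$, and $\mathrm{AL}\le(2+o(1))\Psi\sigma_N$.*

*(ii) For every sequence of SCRs that are honest over $\mathcal R_K$ and every $\varepsilon>0$,*

$$\liminf_{N\to\infty}\ \sup_{r\in\mathcal R_K}\mathrm P_r\big(\mathrm{AL}\ge(2-\varepsilon)\Psi\sigma_N\big)\ge1-\alpha .$$

Thus $\Psi$ is the smallest multiplier that can replace $z_{\alpha/2}$ on average. Part (ii) allows any center and any data-dependent width.

**Remark 3.2.** We always have $\Psi^2\asymp\log K+H$. At the two extremes,

$$\Psi\sim\sqrt{2\log K}\quad\text{if }H\ll\log K,\qquad \Psi\sim2\sqrt{\frac h{1-\gamma}}\quad\text{if }H\gg\log K .$$

The change occurs at a horizon that is only logarithmic in $K$. For $hH/\log K=0.1$, $1$ and $10$, the ratio $\Psi/\sqrt{2\log K}$ is about $1.15$, $1.83$ and $4.66$. The behavior policy affects $\sigma_N$ but not $\Psi$.

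**Corollary 3.2.** *Assume (A1)–(A3) and $K\to\infty$. Let $H=K^b$, where $b>0$ is fixed and sufficiently small. For all large $N$, every SCR that is honest over $\mathcal R_K$ satisfies*

$$\sup_{r\in\mathcal R_K}\mathrm P_r\Big(\mathrm{AL}\ge2\sqrt h\,K^{b/2}\int L\,d\nu\Big)\ge\frac{1-\alpha}2 .$$

When $K$ is a power of $N$, the price of simultaneity is therefore at least a power of $N$.

**Remark 3.3.** This does not contradict Proposition 3.2 of Luo et al. (2025). Our value function is exactly linear in the successor features $\sum_t\gamma^t\mathbb I\{X_t(s)=x\}$ (Dayan 1993), but these features violate the derivative bounds in their condition (3.15). Exact linear approximation and good coverage are thus not enough for a logarithmic price.

The studentized SCR uses one multiplier for all states. It therefore pays everywhere for exceptional trajectories, whose entropy may exceed $h$.

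**Proposition 3.3.** *Fix $q\in(0,1/2)$ and let $\pi(s)=\mathbb I\{s\ge q\}$. Let $F(s)=s/q$ on $[0,q)$ and $F(s)=(s-q)/(1-q)$ on $[q,1)$. Suppose all $N_x$ are equal, (3.2) holds, and $H/\log K\to\infty$. Then*

$$\liminf_{N\to\infty}\frac{C_{\alpha,N}}{\Psi}\ge\left\{\frac{\log2}{-q\log q-(1-q)\log(1-q)}\right\}^{1/2}.$$

*The right side exceeds one and diverges as $q\to0$.*

The horizon effect also occurs for smooth rewards. Let $\mathcal H^p$ be the class of rewards for which each $r(\cdot,a)$ lies in the unit Hölder ball of smoothness $p>0$.

**Theorem 3.4.** *Assume (A1), (A2), $\alpha<1/2$, $H\to\infty$ and $\log H=o(\log N)$. Suppose every action is logged once at each point of a regular grid of $N/m$ states. Among SCRs that are honest over $\mathcal H^p$ and have a nonrandom width function,*

$$\inf\mathrm{AL}\asymp H\left(\frac{H+\log N}{NH}\right)^{p/(2p+d)} .$$

*In contrast, there are honest pointwise CIs with $\mathrm{AL}\lesssim H(NH)^{-p/(2p+d)}$.*

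### 3.3 Construction of the optimal region

We write the discounted sum as a mixture of finite sums with flattened weights. A finite sum depends on $s$ only through a finite word of labels. Each word then receives a share of $\alpha$ that reflects the volume of initial states producing it.

> **Algorithm 1** Volume-weighted SCR
>
> **Input:** The data, $F$, $\pi$, $h$, $\gamma$, $K$ and $\alpha$.
>
> **Step 1:** Compute $\hat V$ from (3.1) and $u$ from (3.3). Set
> $$\omega_t=\max(\gamma^t,e^{-u}),\qquad b_t=\gamma^t/\omega_t-\gamma^{t+1}/\omega_{t+1}.$$
>
> **Step 2:** For a query state $s$ and $t\ge0$, set
> $$\Omega_t(s)=\sum_xN_x^{-1}\Big(\sum_{i\le t}\omega_i\mathbb I\{X_i(s)=x\}\Big)^2,$$
> where $x$ ranges over the visited labels, and
> $$\mu_t(s)=\tfrac12\operatorname{Leb}\{s':X_i(s')=X_i(s)\ \forall i\le t\}+\tfrac12(mK)^{-t-1}.$$
>
> **Step 3:** Set
> $$w(s)=\sum_{t\ge0}b_t\left\{2\,\Omega_t(s)\log\frac{(t+1)(t+2)}{\alpha\,\mu_t(s)}\right\}^{1/2}.$$
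>
> **Output:** The SCR $\hat V(\pi;s)\pm w(s)$.

The series converges geometrically. The construction requires neither a maximization over states nor knowledge of the density of $\nu$.

## 4 Examples

Assumptions (A1) and (A2) are verified for both scenarios in Section A.

**Scenario 1 (univariate).** Split $[0,1)$ into finitely many intervals. On each, let $\pi$ be constant and let $F$ extend to a $C^2$ function on the closure with $|F'|\ge\lambda>1$. Then $h=\int\log|F'|\,d\nu$.

This includes the map in Proposition 3.3, where $\nu$ is Lebesgue measure. After rescaling $[-1,1)$, it also includes the unstable plant

$$S_{t+1}=\lambda S_t+(2A_t-1),\qquad 1<\lambda\le2,$$

under the policy $\pi(s)=\mathbb I\{s<0\}$. For $H\gg\log K$, the optimal multiplier for this plant is asymptotic to $2\{\log\lambda/(1-\gamma)\}^{1/2}$.

**Scenario 2 (multivariate).** Let $F(s)=\mathbf Bs\bmod1$, where $\mathbf B$ is a nonsingular integer matrix with no eigenvalue on the unit circle. Let $\pi$ be constant on each of finitely many polyhedra. Then $h$ is the sum of $\log|\lambda_j|$ over the eigenvalues outside the unit circle. Contracting directions and invertible dynamics are therefore allowed.

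## 5 Conclusion and future work

For chaotic deterministic dynamics, the optimal multiplier of an SCR depends on two quantities. One is $\log K$, which counts the places where a trajectory can start. The other is $hH$, which counts the routes it can then take.

Our exact constant is proved for Gaussian reward noise, piecewise constant rewards and $H=K^{o(1)}$. For Hölder rewards we determine only the rate. The lower bounds remain valid when $f$ is unknown, but the upper bounds use it. It remains open how process noise cuts off the entropy term, and whether the studentized critical value is governed in general by topological entropy.

## References

Arias-Castro, E., Candès, E. J., Helgason, H. & Zeitouni, O. (2008), 'Searching for a trail of evidence in a maze', *Ann. Statist.* **36**, 1726–1757.

Bickel, P. J. & Rosenblatt, M. (1973), 'On some global measures of the deviations of density function estimates', *Ann. Statist.* **1**, 1071–1095.

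Bovier, A. & Kurkova, I. (2004), 'Derrida's generalized random energy models 2: models with continuous hierarchies', *Ann. Inst. H. Poincaré Probab. Statist.* **40**, 481–495.

Chen, X. & Qi, Z. (2022), 'On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation', arXiv:2201.06169.

Dayan, P. (1993), 'Improving generalization for temporal difference learning: the successor representation', *Neural Comput.* **5**, 613–624.

Delchamps, D. F. (1990), 'Stabilizing a linear system with quantized state feedback', *IEEE Trans. Automat. Control* **35**, 916–924.

Derrida, B. (1985), 'A generalization of the random energy model which includes correlations between energies', *J. Physique Lett.* **46**, 401–407.

Duan, Y., Jia, Z. & Wang, M. (2020), 'Minimax-optimal off-policy evaluation with linear function approximation', *ICML*.

Kistler, N. (2014), 'Derrida's random energy models. From spin glasses to the extremes of correlated random fields', arXiv:1412.0958.

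Lasota, A. & Yorke, J. A. (1973), 'On the existence of invariant measures for piecewise monotonic transformations', *Trans. Amer. Math. Soc.* **186**, 481–488.

Ledrappier, F. (1981), 'Some properties of absolutely continuous invariant measures on an interval', *Ergodic Theory Dynam. Systems* **1**, 77–93.

Li, T.-Y. & Yorke, J. A. (1978), 'Ergodic transformations from an interval into itself', *Trans. Amer. Math. Soc.* **235**, 183–192.

Luo, T., Fan, X. & Wu, W. (2025), 'Simultaneous statistical inference for off-policy evaluation in reinforcement learning', *NeurIPS*.

McGoff, K. & Nobel, A. B. (2020), 'Empirical risk minimization and complexity of dynamical models', *Ann. Statist.* **48**, 2031–2054.

Pesin, Ya. B. (1977), 'Characteristic Lyapunov exponents and smooth ergodic theory', *Russian Math. Surveys* **32**(4), 55–114.

Ruelle, D. (1978), 'An inequality for the entropy of differentiable maps', *Bol. Soc. Brasil. Mat.* **9**, 83–87.

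Ruelle, D. (1979), 'Ergodic theory of differentiable dynamical systems', *Publ. Math. IHÉS* **50**, 27–58.

Shi, C., Zhang, S., Lu, W. & Song, R. (2021), 'Statistical inference of the value function for reinforcement learning in infinite-horizon settings', *J. R. Stat. Soc. B* **84**, 765–793.

Sun, J. & Loader, C. R. (1994), 'Simultaneous confidence bands for linear regression and smoothing', *Ann. Statist.* **22**, 1328–1345.

Walters, P. (1982), *An Introduction to Ergodic Theory*, Springer.

Wang, T., Herbert, S. & Gao, S. (2023), 'Fractal landscapes in policy optimization', *NeurIPS*.

---

# Supplementary materials

Section A verifies the assumptions in the examples, and Section B contains the proofs.

We write $\mathbb E_\nu$ for expectation over $s\sim\nu$, $\|\cdot\|$ for the Euclidean norm, and $X_i^j=(X_i,\dots,X_j)$. For discrete functions $Y,Z$ of $s$, the information $I(Y\mid Z)$ is minus the logarithm of the conditional $\nu$-probability of the realized value of $Y$ given $Z$. Constants $C$ may change from line to line.

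## A Verification of the assumptions

**Scenario 1.** An ergodic invariant measure with bounded density exists by Lasota & Yorke (1973) and Li & Yorke (1978). Its entropy is $\int\log|F'|\,d\nu>0$ by Rokhlin's formula (Ledrappier 1981). Let $\mathcal D$ be the endpoints of the $n_0$ intervals. Then (A1) and the first bound of (A2) hold.

For the second bound, fix an integer $n$. If $t\le n$, then $F^t$ has at most $n_0^n$ branches, and $|(F^t)'-1|\ge\lambda-1$ on each. Hence $\{|F^ts-s|\le\rho\}$ has measure at most $Cn_0^n\rho$.

If $t>n$, discard the states for which one of $s,\dots,F^{n-1}s$ is within $2M^n\rho$ of $\mathcal D$. They have $\nu$-measure at most $CnM^n\rho$. On the rest of $\{|F^ts-s|\le\rho\}$, the map $F^n$ is injective. Indeed, $F^ns=F^ns'$ gives $F^ts=F^ts'$, so $|s-s'|\le2\rho$ and both points lie in one monotone branch of $F^n$. This part therefore has measure at most $C\lambda^{-n}$. Taking $n=\lfloor\log(1/\rho)/(2\log\max(n_0,M))\rfloor$ proves (A2).

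**Scenario 2.** Lebesgue measure is ergodic and has the stated entropy (Walters 1982), and the Lyapunov exponents are $\log|\lambda_j|$. The set $\mathcal D$ can be taken inside finitely many hyperplanes. The nonsingular integer matrix $\mathbf B^t-\mathbf I$ preserves Lebesgue measure on the torus, so $\nu\{|F^ts-s|\le\rho\}\le(2\rho)^d$.

## B Technical proofs

### B.1 Weights, information and averaging

From (3.3) and $2u\le e^{2u}/2$,

$$1+\frac{2\log K}{hH}\le e^{2u}\le2+\frac{4\log K}{hH}.\tag{S.1}$$

In particular $e^{2u}=o(\log K)$. Also $H\int_0^u(e^{-2z}-e^{-2u})\,dz=e^{-2u}(\log K)/h$. Comparing a monotone sum with its integral gives

$$\log K\le he^{2u}\sum_{t\ge0}(\omega_t^2-e^{-2u})\le(1+o(1))\log K .\tag{S.2}$$

In the same way, $G:=\sum_t\omega_t\gamma^t=He^{-u}\cosh u+O(1)\asymp H$. Hence

$$\Delta:=\sqrt{2h\bar v}\,e^uG\quad\text{satisfies}\quad\sqrt{K/N}\,\Delta=(1+o(1))\Psi\sigma_N .\tag{S.3}$$

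Invariance of $\nu$ and (A2) give

$$\nu\{X_i=X_j\}\le Ck^{-c}\qquad(i\ne j).\tag{S.4}$$

The first lemma says that information accrues at rate $h$, uniformly in the resolution and in the length of the past. Its volume step adapts the argument of Ruelle (1978).

**Lemma B.1.** *Assume (A1) and (A2). For each $\eta>0$ there are $C_\eta,K_\eta$ such that, for all $K\ge K_\eta$, $i\ge0$ and $\ell\ge1$,*

$$\mathbb E_\nu\big|I(X_{i+1}^{i+\ell}\mid X_0^i)-h\ell\big|\le\eta\ell+C_\eta .$$

*Proof.* Write $I_{i,n}=I(X_{i+1}^{i+n}\mid X_0^i)$.

**Second moment.** The information of a variable with at most $n$ values exceeds $\log n+z$ with probability at most $e^{-z}$. If the closed cube of $X_i$ misses $\mathcal D$, then $X_{i+1}$ has at most $m(M+2)^d$ possible values. The other cubes have total measure at most $Ck^{-c}$, and there $X_{i+1}$ has at most $mK$ values. Thus $\mathbb E_\nu I_{i,1}^2\le C$. The chain rule gives $\mathbb E_\nu I_{i,n}^2\le Cn^2$.

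**Mean.** Let $h_K$ be the entropy rate of $(X_t)$. By stationarity, $\mathbb E_\nu I_{i,n}\ge nh_K$. The entropy rate of any fixed finite partition is at most $h_K$ plus its conditional entropy given $X_0$. That conditional entropy tends to zero as the cubes shrink. Hence $h_K\to h$.

**Upper tail.** By the one-sided Oseledets theorem (Ruelle 1979), for almost every $s$ there is a basis $\mathbf v_1,\dots,\mathbf v_d$ such that $t^{-1}\log|\nabla F^t(s)\mathbf v_j|$ tends to the $j$-th Lyapunov exponent $\chi_j$. The set

$$\mathcal B_n(s)=\{\mathbf v:|\nabla F^t(s)\mathbf v|\le1\text{ for }0\le t\le n\}$$

therefore contains a box in this basis with sides $c(s)\exp\{-n(\chi_j^++\eta/(2d))\}$. Since $\sum_j\chi_j^+=h$, we have $n^{-2d}\operatorname{Leb}\mathcal B_n(s)\ge e^{-(h+\eta)n}$ for all large $n$.

Fix $n$ and let $k\to\infty$. By differentiability, for almost every $s$ and all large $k$, each $s'\in s+k^{-1}n^{-2}\mathcal B_n(s)$ satisfies

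$$|F^ts'-F^ts|\le2/(kn^2),\qquad\pi(F^ts')=\pi(F^ts)\qquad(t\le n).$$

Outside a set of measure $C/n$, no $F^ts$ with $t\le n$ is within $2/(kn^2)$ of a face of a cube. When all these conditions hold, the set of states with the same word $X_0^n$ as $s$ has volume at least $K^{-1}e^{-(h+\eta)n}$.

Words whose $\nu$-probability is below $e^{-\eta n}$ times their volume have total probability at most $e^{-\eta n}$. Each label has probability at most $C/K$. Outside the exceptional sets, therefore, $I(X_1^n\mid X_0)\le(h+2\eta)n+C$.

Finally, $\mathbb E_\nu\exp\{I_{i,n}-I(X_{i+1}^{i+n}\mid X_i)\}\le1$. Markov's inequality and stationarity now yield

$$\lim_{n\to\infty}\limsup_{K\to\infty}\ \sup_i\ \nu\{I_{i,n}>(h+4\eta)n\}=0 .$$

**Conclusion.** By Cauchy–Schwarz, we can fix $n$ so that $\mathbb E_\nu(I_{i,n}-hn)_+\le5\eta n$ for all $i$ and all large $K$. The bound on the mean then gives $\mathbb E_\nu|I_{i,n}-hn|\le11\eta n$. Split $\ell$ into runs of length $n$ and a remainder, apply the chain rule, and rename $\eta$. □

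**Lemma B.2.** *Assume (A1)–(A3) and (3.2), and let $\ell\to\infty$. Uniformly over finite or infinite intervals $B$ of at least $\ell$ nonnegative integers, and over summable positive weights with $\gamma^2c_t\le c_{t+1}\le c_t$,*

$$\mathbb E_\nu\Big|\sum_{t\in B}c_t\{v_N(F^ts)-\bar v\}\Big|=o\Big(\sum_{t\in B}c_t\Big).$$

*Moreover, $L^2/\sigma_N^2\to1$ in $L^1(\nu)$.*

*Proof.* By (A3) and invariance we may replace $v_N$ with $v$. Cut $B$ into runs of fixed length $n$. An incomplete last run carries at most a fraction $n/\ell$ of the weight. Within a run, the weights agree up to a factor $\gamma^{2n}\to1$. The relative error is thus at most $\mathbb E_\nu|n^{-1}\sum_{t<n}v(F^ts)-\bar v|+o(1)$. Let $n\to\infty$ and use the ergodic theorem.

For the last claim,

$$(N/K)L(s)^2=\sum_{i,j}\gamma^{i+j}v_N(F^is)\,\mathbb I\{X_i=X_j\}.$$

The first claim applies to the diagonal, where $\sum_t\gamma^{2t}\sim H/2$. By (S.4), the other terms have total mean $O(H^2k^{-c})=o(1)$. □

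### B.2 Hiding reward along a trajectory

Consider only labels of the form $X_0(s)$, and set the reward of every other label to zero. Put $y_x=\sqrt{N_x}\bar R_x$ and $\beta_x=\sqrt{N_x}\,r_x$. Then $y$ is sufficient and has law $\mathrm P_\beta=\mathcal N(\beta,\mathbf I)$. With $\mathbf e_x$ denoting coordinate vectors,

$$V(\pi;s)=\sqrt{K/N}\,\langle\psi(s),\beta\rangle,\qquad\psi(s)=\sum_t\gamma^t\sqrt{v_N(F^ts)}\,\mathbf e_{X_t(s)} .$$

**Lemma B.3.** *Assume (A1)–(A3) and (3.2), and fix $\delta\in(0,1/2)$. There are sets $\mathcal S_N$ with $\nu(\mathcal S_N)\to1$, and vectors $\theta(s)$ for $s\in\mathcal S_N$ with entries in $[0,Ce^u]$, such that:*

*(a) $\langle\psi(s),\theta(s)\rangle\ge(1-2\delta)\Delta$ and $\|\psi(s)\|\le C\sqrt H$ on $\mathcal S_N$.*

*(b) The total variation distance between $\mathrm P_0$ and $\int\mathrm P_{\theta(s)}\,\nu(ds\mid E)$ tends to zero, uniformly over $E\subset\mathcal S_N$ with $\nu(E)\ge\delta$.*

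*Proof.* **Scales.** Put

$$\ell=\lceil\sqrt{\log H\log K}\rceil,\qquad J=\lceil H^2\rceil,\qquad T=J\ell .$$

By (3.2), $\log T=o(\ell)$ and $\ell=o(\log K)$. Let $B_j=\{j\ell,\dots,(j+1)\ell-1\}$.

Introduce a coarser grid with $k'=\lfloor kM^{-3\ell}\rfloor$ cubes per side. It has $K'=K^{1-o(1)}$ cubes. Let $Y_j(s)$ be the word of coarse labels at the times in $B_j$, and put $\rho=M^{2\ell}/k\le M^{-\ell}/k'$.

Call $s$ *regular* if $X_0(s),\dots,X_{T-1}(s)$ are distinct and, for all $t<T+\ell$, the point $F^ts$ is farther than $\rho$ from $\mathcal D$ and from the coarse faces. By (A2) and (S.4), the other states have measure at most

$$CT^2k^{-c}+CT(\rho^c+M^{-\ell})=o(1).$$

For regular $s$, we have $\|\psi(s)\|\le C\sqrt H+C\sum_{t\ge T}\gamma^t\le C\sqrt H$.

**Good blocks.** Let $\tau=e^{-(1-\delta/4)h\ell}$. Call a block $j<J$ *good* for $s$ if

$$\sum_{t\in B_j}\omega_t^2v_N(F^ts)\le(1+\delta)\bar v\sum_{t\in B_j}\omega_t^2,\qquad\min_{0\le i\le j}I(Y_{j+1}\mid Y_i,\dots,Y_j)\ge\log\frac1\tau .\tag{S.5}$$

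We claim that each block is good with probability $1-o(1)$, uniformly in $j$. Lemma B.2 handles the first condition.

For the second, let $\xi_i(z)=\nu(Y_{j+1}=z\mid Y_i,\dots,Y_j)$ and $\tau'=e^{-(1-\delta/8)h\ell}$. Lemma B.1, applied to the coarse grid, gives $\xi_0(Y_{j+1})\le\tau'$ with probability $1-o(1)$. As $i$ decreases, $\xi_i(z)$ is a martingale with mean $\nu(Y_{j+1}=z)$. Conditioning on $Y_0,\dots,Y_j$ and using Doob's inequality,

$$\nu\big\{\xi_0(Y_{j+1})\le\tau',\ \max_i\xi_i(Y_{j+1})>\tau\big\}\le\tau'\sum_z\nu\big\{\max_i\xi_i(z)>\tau\big\}\le\frac{\tau'}{\tau}\to0 .$$

This proves the claim.

**The hidden reward.** Let $\kappa=(1-\delta)e^u\sqrt{2h/\bar v}$. For regular $s$, define

$$\theta_j(s)=\mathbb I\{j\text{ good for }s\}\,\kappa\sum_{t\in B_j}\omega_t\sqrt{v_N(F^ts)}\,\mathbf e_{X_t(s)},\qquad\theta(s)=\sum_{j<J}\theta_j(s).$$

The supports are disjoint, and the entries lie in $[0,Ce^u]$. Put $\mathcal E_j=he^{2u}\sum_{t\in B_j}\omega_t^2\ge h\ell$. By (S.5) and (S.2), for every set $\mathcal J$ of blocks,

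$$\tfrac12\|\theta_j(s)\|^2\le(1-\delta)\mathcal E_j,\qquad\sum_{j\in\mathcal J}\mathcal E_j\le h\ell|\mathcal J|+(1+o(1))\log K .\tag{S.6}$$

The product $\langle\psi(s),\theta(s)\rangle$ is at least $\kappa$ times the sum of $\omega_t\gamma^tv_N(F^ts)$ over good blocks. By Lemma B.2, the sum over all $t$, divided by $G$, tends to $\bar v$ in probability. Bad blocks contribute $o(G)$ in mean, and times $t\ge T$ contribute $o(1)$. So (a) holds on a set $\mathcal S_N$ of regular states with $\nu(\mathcal S_N)\to1$.

**Intersections.** Fix a regular $s$. For regular $s'$, let $\mathcal J(s,s')$ consist of the blocks $j$ that are good for $s'$ and satisfy $X_{t'}(s')=X_t(s)$ for some $t'\in B_j$ and $t<T$.

At such a meeting the two trajectories are within distance $1/k$. By regularity of $s'$ and induction,

$$|F^{t'+i}s'-F^{t+i}s|\le M^i/k\le\rho\qquad\text{while }t'+i<(j+2)\ell,$$

and their coarse labels agree at these times. Hence $Y_{j+1}(s')$ belongs to the set $\mathcal W(s)$ of coarse words of length $\ell$ that begin before time $T+\ell$ on the trajectory of $s$. This set has at most $2T$ elements.

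Now take $\mathcal J=\{j_1<\dots<j_n\}$ and reveal $Y_{j_1+1},Y_{j_1+2},\dots$ in order, for $s'\sim\nu$. The first word lies in $\mathcal W(s)$ with probability at most $2TC/K'$. For each later $j\in\mathcal J$, condition (S.5) with $i=j_1+1$ requires $Y_{j+1}$ to be a word of $\mathcal W(s)$ whose conditional probability is at most $\tau$. Given the revealed words, that event has probability at most $2T\tau$. Therefore

$$\nu\{s'\text{ regular}:\mathcal J(s,s')=\mathcal J\}\le(C/K')(2T)^n\tau^{n-1}.\tag{S.7}$$

**Truncated second moment.** Let $\Lambda_j(s)=\exp\{\langle\theta_j(s),y\rangle-\|\theta_j(s)\|^2/2\}$. The product of these factors is $d\mathrm P_{\theta(s)}/d\mathrm P_0$. Define

$$\tilde\Lambda(s)=\prod_{j<J}\Lambda_j(s)\,\mathbb I\{\log\Lambda_j(s)\le(1-\delta/2)\mathcal E_j\}.$$

Under $\mathrm P_{\theta(s)}$, the variable $\log\Lambda_j(s)$ is Gaussian with mean at most $(1-\delta)\mathcal E_j$ and variance at most $2\mathcal E_j$. Thus

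$$\mathbb E_0\tilde\Lambda(s)\ge1-Je^{-\delta^2h\ell/16}=1-o(1).$$

In $\tilde\Lambda(s')$, bound the factors with $j\in\mathcal J(s,s')$ by their truncation levels. Under $\mathrm P_0$, the remaining factors have mean at most one and are independent of each other and of $\tilde\Lambda(s)$. Hence

$$\mathbb E_0\tilde\Lambda(s)\tilde\Lambda(s')\le\exp\Big\{(1-\delta/2)\sum_{j\in\mathcal J(s,s')}\mathcal E_j\Big\}.$$

Let $\tilde\Lambda_E=\int\tilde\Lambda(s)\,\nu(ds\mid E)$. There are at most $J^n$ sets of $n$ blocks, and $K'\tau=K^{1-o(1)}$. So (S.6) and (S.7) give

$$\mathbb E_0\tilde\Lambda_E^2\le1+\delta^{-1}K^{-\delta/2+o(1)}\sum_{n\ge1}\big(2TJe^{-\delta h\ell/4}\big)^n=1+o(1).\tag{S.8}$$

It follows that $\tilde\Lambda_E\to1$ in $L^2(\mathrm P_0)$. The likelihood ratio of the mixture dominates $\tilde\Lambda_E$ and has mean one, so it tends to one in $L^1(\mathrm P_0)$. This proves (b). □

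### B.3 Proof of Theorem 3.1

**Coverage.** Let $Z_t(s)=\sum_{i\le t}\omega_i(\bar R_{X_i(s)}-r_{X_i(s)})$. It is centered Gaussian with variance $\Omega_t(s)$, and it depends on $s$ only through $X_0^t(s)$. The values of $\mu_t$ on distinct words sum to at most one. Use $\mathrm P(|\mathcal N(0,1)|>z)\le e^{-z^2/2}$ and a union bound over all words and all $t$. With probability at least $1-\alpha$,

$$Z_t(s)^2\le2\,\Omega_t(s)\log\frac{(t+1)(t+2)}{\alpha\mu_t(s)}\qquad\text{for all }s,t .$$

Since $b_t\ge0$ and $\omega_i\sum_{t\ge i}b_t=\gamma^i$, we have $\hat V-V=\sum_tb_tZ_t$. On the event above, $|\hat V-V|\le w$ everywhere.

**Length.** Put $\Sigma_t=\sum_{i\le t}\omega_i^2$. By (A3) and (S.4),

$$\mathbb E_\nu\Omega_t\le(K/N)\{\bar v+o(1)+Ctk^{-c}\}\Sigma_t .\tag{S.9}$$

The density of $\nu$ is bounded, so $\mathbb E_\nu\log(1/\mu_t)$ exceeds the Shannon entropy of $X_0^t$ by at most a constant. Fix $\eta>0$. Lemma B.1 gives, for large $K$ and all $t$,

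$$\mathbb E_\nu\log\frac{(t+1)(t+2)}{\alpha\mu_t}\le(1+\eta)(\log K+ht).$$

If $b_t>0$, then $\omega_i=e^{-u}$ for all $i>t$, and (S.2) gives $\log K+ht\le he^{2u}\Sigma_t$. By Cauchy–Schwarz,

$$\int w\,d\nu\le\sqrt{2(1+\eta)hK/N}\;e^u\sum_tb_t\Sigma_t\sqrt{\bar v+o(1)+Ctk^{-c}} .$$

Here $\sum_tb_t\Sigma_t=G$. Also $b_t\le e^u\gamma^t$, so $\sum_tb_t\Sigma_t\sqrt t\le Ce^uH^3=K^{o(1)}$, and the term containing $k^{-c}$ is negligible. Since $\eta$ is arbitrary, (S.3) proves (i).

**Maxima on sets of positive measure.** Fix $\delta<\min(\varepsilon,1)/12$. For $s\in\mathcal S_N$, under $\mathrm P_{\theta(s)}$ the variable $\langle\psi(s),y\rangle$ has mean at least $(1-2\delta)\Delta$ and standard deviation $O(\sqrt H)=o(\Delta)$. Applying Lemma B.3(b) to $E\cap\mathcal S_N$ gives

$$\sup_{E:\,\nu(E)\ge2\delta}\mathrm P_0\Big(\sup_{s\in E}\langle\psi(s),y\rangle\le(1-3\delta)\Delta\Big)\to0 .\tag{S.10}$$

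**Arbitrary SCRs.** Give $\beta$ the prior $\mathcal N(0,N\mathbf I)$. Conditionally on the data, $\beta$ minus its posterior mean has law $\Gamma=\mathcal N(0,\frac N{N+1}\mathbf I)$.

Fix data for which $\mathrm{AL}<2(1-6\delta)\Psi\sigma_N$, and let $w=(V^+-V^-)/2$. By Markov's inequality, the set $E=\{w\le(1-4\delta)\Psi\sigma_N\}$ has $\nu(E)\ge2\delta$.

Let $\mathcal C$ be the convex set of centered parameters whose value functions are covered. Symmetry and log-concavity of $\Gamma$ give $\Gamma(\mathcal C)\le\Gamma((\mathcal C-\mathcal C)/2)$. Every $g\in(\mathcal C-\mathcal C)/2$ satisfies $\sqrt{K/N}\,|\langle\psi(s),g\rangle|\le w(s)$ for all $s$. By (S.3) and (S.10), the posterior coverage probability $\Gamma(\mathcal C)$ is $o(1)$, uniformly over such data.

Averaging (2.2) over the prior therefore yields

$$1-\alpha\le\sup_r\mathrm P_r\big(\mathrm{AL}\ge2(1-6\delta)\Psi\sigma_N\big)+o(1).$$

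This proves (ii). □

### B.4 Proof of Corollary 3.2

Suppose the claim fails for a sequence $b_j\downarrow0$. Choose increasing sample sizes $N_j$ at which it fails, so large that $H_j=K_{N_j}^{b_j}\ge j$. Condition (3.2) holds along this sequence. Since $\Psi\ge2\sqrt{hH_j}$ and $\int L\,d\nu\sim\sigma_{N_j}$, the failure contradicts Theorem 3.1(ii). □

### B.5 Proof of Proposition 3.3

Let $\nu^*$ be the invariant law under which the actions $\pi(F^ts)$ are independent fair bits. We first check (A2) for $\nu^*$.

Each action word of length $n$ corresponds to an interval of length at least $q^n$ and mass $2^{-n}$. This gives the first bound. If $|F^ts-s|\le\rho$, then either one of $s,\dots,F^{n-1}s$ is within $M^n\rho$ of $\mathcal D$, or the actions at times $i$ and $t+i$ agree for all $i<n$. The latter event has probability $2^{-n}$. Choosing $M^n\asymp\rho^{-1/2}$ gives the second bound.

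Now repeat the proof of Lemma B.3 with $(\nu,h,u,\omega_t)$ replaced by $(\nu^*,\log2,0,1)$. Let $Y_j$ be the action word on $B_j$, and omit the coarse grid. Since $v_N$ is constant and the actions are independent, every block is good. Also $\mathcal E_j=\ell\log2$, and the right side of (S.7) is replaced by $(2T2^{-\ell})^n$. The bound (S.8) becomes

$$1+\delta^{-1}\sum_{n\ge1}(2TJ2^{-\delta\ell/2})^n=1+o(1).$$

Thus (S.10) holds for $\nu^*$, with $\Delta\sim\sqrt{2\bar v\log2}\,H$.

On regular states, $L(s)=(1+o(1))\sigma_N$ uniformly. Taking $E$ to be the set of regular states and letting $\delta\downarrow0$ gives $C_{\alpha,N}\ge(2-o(1))\sqrt{H\log2}$. Finally, $\Psi\sim2\sqrt{hH}$ with $h=-q\log q-(1-q)\log(1-q)$. □

### B.6 Proof of Theorem 3.4

Choose $k$ with $k^{2p+d}\asymp NH/(H+\log N)$. Then $K=o(N)$ and $\log K\asymp\log N$, so (3.2) holds. Assumption (A3) holds with $v=m$. By (S.1),

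$$\sqrt{K/N}\,e^u\asymp k^{-p}.\tag{S.11}$$

We must show that the optimal length has order $Hk^{-p}$.

**Upper bounds.** For each cube and action, fit a polynomial of degree $\lceil p\rceil-1$ by least squares. After rescaling to the unit cube, the Gram matrices converge uniformly to a positive definite matrix. The fitted values therefore have bias $O(k^{-p})$ and variance $O(K/N)$, and they are independent across cubes.

Refine the partition to $k^{\lceil p\rceil}$ cubes per side. On each small cube, estimate the reward by the fitted value at its center. The bias remains $O(k^{-p})$. Run Algorithm 1 with these estimates and the finer labels, taking $\Omega_t(s)$ to be the variance of the corresponding weighted sum. Enlarge $w$ by $CHk^{-p}$ to cover the bias.

The coverage proof is unchanged. Estimates at two states are independent unless the states are within $1/k$, so (S.9) holds with $\bar v$ replaced by a constant. The logarithm of the number of fine cubes is $O(\log N)$. The length calculation in Section B.3 thus gives

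$$\mathrm{AL}\lesssim\sqrt{KH/N}\sqrt{H+\log N}+Hk^{-p}\asymp Hk^{-p}.$$

The pointwise CIs from the same estimator have $\mathrm{AL}\lesssim\sqrt{KH/N}+Hk^{-p}$. Choosing $k^{2p+d}\asymp NH$ instead gives their stated rate.

**Lower bound.** Apply Lemma B.3 with $\delta=1/4$. Let $\varphi:\mathcal S\to[0,1]$ consist of rescaled copies of one smooth bump, each compactly supported inside one of the $K$ cubes. For any fixed $\eta>0$, the bump can be chosen so that $\nu\{\varphi<1\}\le\eta$ for all $K$. For $s\in\mathcal S_N$, define

$$r^{(s)}(z,a)=c_0\,\varphi(z)\,\theta(s)_x/\sqrt{N_x},\qquad x=\text{the label of }(z,a).$$

By (S.11), $r^{(s)}\in\mathcal H^p$ if $c_0\in(0,1)$ is small enough. Its value at $s$ is at least

$$c_0\sqrt{K/N}\Big[\Delta/2-Ce^u\sum_t\gamma^t\,\mathbb I\{\varphi(F^ts)<1\}\Big].$$

The sum has mean $O(\eta H)$, while $\Delta\asymp e^uH$. For small $\eta$, Markov's inequality shows that this value is at least $\zeta=c_1Hk^{-p}$ on a set $E_1\subset\mathcal S_N$ with $\nu(E_1)\ge3/4$. Here $c_1>0$ is a constant.

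Suppose an honest SCR has a nonrandom half-width $w$ with $\int w\,d\nu<\zeta/4$. Then $E=E_1\cap\{w<\zeta/2\}$ has measure at least $1/4$. Under $r=0$, the SCR contains the zero function with probability at least $1-\alpha$. Under $r^{(s)}$ with $s\in E$, it does so with probability at most $\alpha$, because its length at $s$ is below $\zeta$. The null law and the mixture over $\nu(\cdot\mid E)$ thus have total variation distance at least $1-2\alpha$.

For these rewards, however, a sufficient statistic has independent coordinates $\mathcal N(d_x\theta(s)_x,1)$, with nonrandom $d_x\in[0,1]$. It can be generated from $y\sim\mathrm P_{\theta(s)}$ by multiplying $y_x$ by $d_x$ and adding independent noise of variance $1-d_x^2$. By Lemma B.3(b), the total variation distance tends to zero. This contradiction proves $\mathrm{AL}\gtrsim Hk^{-p}$. □
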